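# SMOOTHNESS AND DIMENSION THRESHOLDS FOR THE ADAPTIVE CURVATURE PENALTY IN PARTIALLY LINEAR ADDITIVE MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lian, Liang and Ruppert (2015) classify additive components as zero, linear or nonlinear by penalizing each component and its second derivative, with weights from an initial group lasso. We determine, apart from boundary cases, when this estimator can be tuned to recover the structure and give root-$n$ normal slopes. We assume Gaussian errors, a fixed number of active covariates, a well-conditioned design, components of smoothness $d\in(1,2)$, and $\log(np)=n^{a+o(1)}$ with $a<1-1/(4d)$. The number of cubic spline knots is polynomially below $\min(n^{1/2},n/\log p)$. The initial penalty is above the noise level and vanishes polynomially.

If the bivariate design densities are as smooth as the components, the conditions are $d>(5+\sqrt{345})/16\approx1.473$ and $a<1-\frac{2-d}{2d}-\frac{2-d}{2+d}$. The second bound then exceeds $2/3$, against the published limit of $1/2$. If the densities have smoothness $\alpha\le d$ and $d<\max(5/4,2-\alpha)$, every weight that is nonincreasing in the initial curvature fails, including one-step SCAD and MCP. This threshold is sharp for $a\le1/2$. Each lower bound uses one fixed distribution that defeats all the tunings simultaneously.

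*Key words and phrases:* Adaptive group lasso, lower bound, oracle property, partial splines, roughness penalty, structure identification.

## 1. Introduction

Suppose that we observe $n$ independent copies of $(Y,X_1,\ldots,X_p)$ from the additive model

$$Y=\mu+\sum_{j=1}^pf_j(X_j)+\epsilon,\tag{1.1}$$

in which a few components are nonlinear, a few are linear and the others vanish. An estimator has the *oracle property* if it finds these three groups and estimates the slopes as well as least squares would with the groups known.

Lian, Liang and Ruppert (2015), hereafter LLR, proposed a spline estimator with two penalties. One acts on $\|f_j\|$ and produces zeros. The other, in the version they single out as natural, acts on $\|f_j''\|$ and produces straight lines. Each is divided by its value at an initial group lasso fit. Their analysis reaches $\log p$ of order $n^{1/2}$.

We ask how far this estimator can be taken. Under the assumptions and tuning restrictions of Section 2.2, the limit $n^{1/2}$ can be exceeded by a power of $n$. There is, however, a smoothness barrier.

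The barrier comes from a conflict between two requirements. To flatten a linear component, its curvature penalty must be at least of order $n^{-1/2}$. To keep the bias of the slopes small, the penalty on a nonlinear component may have to be as low as $n^{-2/(2+d)}$, where $d<2$ is the smoothness. The weights must supply the polynomial factor between these levels. They are computed from the second derivative of a spline with at least about $n^{1/(4d)}$ knots, and this derivative can be too inaccurate for the task. We compute both the factor that is needed and the factor that is available.

Section 2.1 reviews earlier work and Section 2.2 states the thresholds. Sections 2.3 and 2.4 treat the initial estimator and the tuning. Section 3 constructs the distribution behind the lower bounds, and Section 4 discusses what remains open. Proofs are in the Appendix.

## 2. Limits of Penalized Spline Estimation

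### 2.1. Related results

Zhang, Cheng and Liu (2011) and Huang, Wei and Ma (2012) identify linear components when $p$ is fixed. Li, Wang and Nettleton (2019) treat ultra-high dimensions by penalizing the linear and nonlinear parts separately. These papers give sufficient conditions, as do LLR. We know of no earlier necessary conditions for weights computed from an estimated derivative.

The theorems of LLR are conditional on assumptions listed in a supplement. We have not had access to it and state our own. Their Section 2.3 checks the conditions on the weights using the Euclidean error bound of Huang, Horowitz and Wei (2010) for spline coefficients. This suits a well-conditioned penalty matrix. With $K$ knots, the nonzero eigenvalues of the curvature matrix spread over a factor of order $K^4$. Our lower bounds concern this matrix only.

The usual analysis of adaptive weights multiplies the largest initial error by the largest noise score; see, for example, Wei and Huang (2010). The resulting penalty has order at least $(\log p)/n$, which is negligible for the slopes only if $\log p=o(n^{1/2})$. Other procedures reach higher dimensions through concave penalties or refitting (Fan, Xue and Zou (2014); Kato (2012)). We keep the estimator and show that its initial false positives lie in a bounded nonrandom set. The comparison with a noiseless lasso used for this goes back to Meinshausen and Yu (2009) and Javanmard and Montanari (2013). We verify supports by the witness method (Wainwright (2009)).

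Three other ideas are borrowed. Rice (1986) found that a roughness penalty can bias the slope of a partially linear model. The product form of the spline approximation bias appears in Donald and Newey (1994). The role of $n^{-1/2}$ as the selection level for Hilbert-norm penalties is familiar from Bach (2008).

### 2.2. Estimation procedure and thresholds

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[0,1]$. Let $H(t)$ be the Hölder space of order $t$, with $H(0)$ the continuous functions under the supremum norm.

A *model* is a law of $(Y,X_1,X_2,\ldots)$, with $X_j\in[0,1]$, that does not depend on $n$. We observe the first $p=p_n\ge7$ covariates, which include the active ones. For $1<d<2$ and $0\le\alpha\le d$, let $\mathcal P(d,\alpha)$ be the class of models (1.1) satisfying the following.

**(a1)** The error is $N(0,\sigma^2)$ and independent of the covariates, and $Ef_j(X_j)=0$. For $j\le p_1$, $f_j\in H(d)$ is nonlinear. For $p_1<j\le s$, $f_j$ is linear with slope $\beta_j\ne0$. For $j>s$, $f_j=0$.

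**(a2)** The marginal densities $\rho_j$ are uniformly bounded below. They, and the sections of the bivariate densities $\rho_{ij}$ in either variable, are uniformly bounded in $H(\alpha)$.

**(a3)** For all finite sums, $c\sum\operatorname{Var}g_j(X_j)\le\operatorname{Var}\sum g_j(X_j)\le C\sum\operatorname{Var}g_j(X_j)$, where $0<c\le C<\infty$.

**(a4)** For $p_1<j\le s$, the projection of $X_j$ on the additive functions of $X_1,\ldots,X_{p_1}$ has components in $H(d)$.

Let $\Xi$ be the covariance matrix of the residuals of these projections. It is nonsingular by (a3).

Let $S_K$ be the cubic splines on $K$ equal intervals, and let $P_n$ denote the sample average. The initial estimator $\tilde f$ and the final estimator $\hat f$ minimize, respectively,

$$\tfrac12P_n\Big\{Y-\bar Y-\sum_jg_j(X_j)\Big\}^2+\lambda_0\sum_j\|g_j\|,\tag{2.1}$$

$$\tfrac12P_n\Big\{Y-\bar Y-\sum_jg_j(X_j)\Big\}^2+\lambda_1\sum_jw_{1j}\|g_j\|+\lambda_2\sum_jw_{2j}\|g_j''\|,\tag{2.2}$$

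over $g_j\in S_K$ with $P_ng_j(X_j)=0$. We use the convention $\infty\cdot0=0$. The *power weights* are

$$w_{1j}=\|\tilde f_j\|^{-\gamma},\qquad w_{2j}=N_j^{-\gamma},\qquad N_j=\|\tilde f_j''\|.$$

The choice $\gamma=1$ gives the estimator of LLR with their natural penalty matrices.

Put $L=\log(np)$ and assume throughout that

$$L=n^{a+o(1)},\qquad 0\le a<1-\frac1{4d}.$$

In this range one can have both $K^{-2d}=o(n^{-1/2})$ and $K\log p=o(n)$, two conditions that LLR also use. A tuning $(K,\lambda_0,\lambda_1,\lambda_2)$ is *$\eta$-admissible* if $\lambda_1,\lambda_2>0$ and

$$K\le n^{1/2-\eta},\qquad KL\le n^{1-\eta},\qquad C_0\sqrt{\frac{K+L}n}\le\lambda_0\le n^{-\eta}.\tag{2.3}$$

Here $C_0$ is an absolute constant fixed in Section A.5. The recommendation of LLR is $K\asymp n^{1/(2d+1)}$ and, on our scale, $\lambda_0\asymp\{K\log(pK)/n\}^{1/2}$. It is admissible for small $\eta$ whenever $a<2d/(2d+1)$.

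We call the oracle property *attainable* on a class if one deterministic sequence of tunings, $\eta$-admissible for some $\eta>0$ and all large $n$, does the following under every model in the class. It classifies all components correctly with probability tending to one, and it gives

$$\sqrt n(\hat\beta-\beta)\to N(0,\sigma^2\Xi^{-1})\quad\text{in distribution.}$$

We say that the property *fails* if the class contains one model for which the following holds. For each $\eta>0$ there is $\delta>0$ such that, with probability tending to one, every $\eta$-admissible tuning that classifies correctly has

$$\max_j|\hat\beta_j-\beta_j|>n^{-1/2+\delta}.$$

Failure thus covers all data-driven choices within (2.3), including those made by the extended BIC.

The needed and available exponents are

$$\theta=\frac{2-d}{2(2+d)},\qquad\Lambda=\min\Big\{\frac{4d-5}{8d},\ \frac{d+\alpha-2}{4d},\ \frac{1-a}2-\frac{2-\alpha}{4d}\Big\}.\tag{2.4}$$

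**Theorem 1.** *Let $\alpha=d$ and use power weights with $\gamma\ge1$. On $\mathcal P(d,d)$ the oracle property is attainable if $\gamma\Lambda>\theta$, and fails if $\gamma\Lambda<\theta$.*

When $\alpha=d$, the second term of $\Lambda$ exceeds the first. Solving the two remaining inequalities gives the following.

**Corollary 1.** *For $\gamma=1$, the oracle property is attainable on $\mathcal P(d,d)$ if*

$$d>\frac{5+\sqrt{345}}{16}\qquad\text{and}\qquad a<1-\frac{2-d}{2d}-\frac{2-d}{2+d}.$$

*It fails if either inequality is strictly reversed.*

The next result shows how much can be gained by changing the weight function.

**Theorem 2.** *Consider $\mathcal P(d,\alpha)$ with $0\le\alpha\le d$.*

(i) *If $\Lambda>0$, the oracle property is attainable with power weights for all sufficiently large $\gamma$.*

(ii) *If $\Lambda<0$, it fails simultaneously for all $w_{1j}\in[0,\infty]$ and all $w_{2j}=W(N_j)$. Here $W:[0,\infty)\to[0,\infty]$ is any nonincreasing function, possibly depending on the data.*

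(iii) *For any value of $\Lambda$, the conclusion of* (ii) *holds among the tunings with $K\ge n^{1/5+\eta}$.*

Part (ii) includes the one-step SCAD and MCP weights in the sense of Zou and Li (2008). If the design densities are only assumed continuous, it applies to every $d\in(1,2)$. Part (iii) shows that $K\asymp n^{1/(2d+1)}$ fails for every such $d$, even when $\alpha=d$.

### 2.3. The initial estimator

Let

$$K=\lceil n^\kappa\rceil,\quad\frac1{4d}<\kappa<\min\Big(\frac14,1-a\Big),\qquad\lambda_0=\Big(K^{-d}+\sqrt{\frac{K+L}n}\Big)\log n.\tag{2.5}$$

Put $\zeta=(K\log n/n)^{1/2}$ and $\bar N=K^2\zeta+K^{2-\alpha}\lambda_0$. Let $\check f$ be the unpenalized spline fit with the true structure imposed.

**Proposition 1.** *Under a model in $\mathcal P(d,\alpha)$ and the tuning* (2.5), *there are nonrandom sets $J=J_n\supseteq\{1,\ldots,s\}$ of bounded size such that, with probability tending to one,*

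(i) *$\tilde f_j=0$ for $j\notin J$, and $\sum_j\|\tilde f_j-f_j\|\le C\lambda_0$;*

(ii) *$N_j\le C\bar N$ for $p_1<j\le s$;*

(iii) *$N_j\ge c$ and $\|\check f_j''\|\le N_j+C\bar N$ for $j\le p_1$.*

By (i), the second stage faces no multiplicity, and $p$ acts on it only through $\lambda_0$. This is why $a$ can exceed $1/2$.

As $\kappa\downarrow1/(4d)$, the exponent of $\bar N$ tends to $-\Lambda$. The three terms of $\Lambda$ correspond to three sources of false curvature in a linear component: noise, the approximation error of other components, and their shrinkage.

### 2.4. Choice of tuning parameters

The positive results use (2.5) with $\kappa$ close to $1/(4d)$, together with

$$\lambda_1=n^{-1/2-\delta},\qquad\lambda_2=n^{-1/2-\theta-\delta}=n^{-2/(2+d)-\delta}\tag{2.6}$$

for a small $\delta>0$. These choices depend on the class, but not on the model within it.

## 3. Examples

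### 3.1. A model that defeats every admissible tuning

For $l\ge0$, let $\omega_l\in((2^{l+1}-1)\pi,2^{l+1}\pi)$ solve $\tan(\omega/2)=-\tanh(\omega/2)$. Let $\psi_l$ be the unit-norm multiple of

$$\cos\{\omega_l(x-\tfrac12)\}+\cos(\omega_l/2)\frac{\cosh\{\omega_l(x-\frac12)\}}{\cosh(\omega_l/2)}.$$

These classical free-beam eigenfunctions are symmetric about $1/2$. They satisfy $\psi_l''''=\omega_l^4\psi_l$, with $\psi_l''=\psi_l'''=0$ at both ends, and $\|\psi_l\|_{H(t)}\le C\omega_l^t$ for $t\le2$. Integration by parts gives, whenever $g''\in L^2$,

$$\langle g'',\psi_l''\rangle=\omega_l^4\langle g,\psi_l\rangle,\qquad|\langle g,\psi_l\rangle|\le\omega_l^{-2}\|g''\|.\tag{3.1}$$

In particular, the $\psi_l$ are orthonormal and orthogonal to linear functions.

Let $\phi(x)=\sqrt{12}(x-1/2)$ and $l'=l+\lceil2\log_2l\rceil$. Define

$$F=\sum_{l\ge1}\omega_l^{-d}\psi_l,\qquad G=\sum_{l\ge1}l^{-2}\omega_l^{-2}\psi_l,\qquad M(x,y)=\sum_{l\ge1}b_l\chi_l(x)\psi_l(y),$$

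where $b_l=l^{-2}\omega_{l'}^{-\alpha}$, $\chi_l=\psi_{l'}$ for odd $l$, and $\chi_l=F$ for even $l$. Give $(X_1,\ldots,X_6)$ the density

$$1+\tau\{F(x_1)\phi(x_3)+G(x_2)\phi(x_4)+F(x_2)\phi(x_5)+M(x_1,x_6)\}.\tag{3.2}$$

The other covariates are independent of these and of each other. The density of $X_7$ is smooth, positive, symmetric about $1/2$, and equal to $\rho_0$ on $[1/4,3/4]$. For $j>7$, $X_j$ is uniform. The small constants $\rho_0,\tau>0$ are fixed in Section A.5, and (3.2) lies between $1/2$ and $3/2$. Finally, let

$$Y=F(X_1)+G(X_2)-\sum_{j=3}^7(X_j-\tfrac12)+\epsilon,\qquad\epsilon\sim N(0,1).\tag{3.3}$$

This model belongs to $\mathcal P(d,\alpha)$. First,

$$|F'(x+h)-F'(x)|\le C\sum_l\omega_l^{1-d}\min(1,\omega_l|h|)\le C|h|^{d-1},$$

so $F\in H(d)$. The series for $G$ converges absolutely in $C^2$, and those for the sections of $M$ converge absolutely in $H(\alpha)$. Every factor in (3.2) integrates to zero, so its marginals are uniform and only the four displayed pairs are dependent. The bounds on (3.2) give (a3). The conditional means of $X_3,\ldots,X_7$ given $(X_1,X_2)$ are constants plus multiples of $F(X_1)$, $G(X_2)$ or $F(X_2)$, which gives (a4).

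Write $\ell_j=\lambda_1w_{1j}$ and $\nu_j=\lambda_2w_{2j}$. The first proposition says what any weights must achieve, however they are computed.

**Proposition 2.** *Under* (3.3), *fix $\eta>0$ and a sufficiently small $\delta>0$. With probability tending to one, the following holds for all $K\le n^{1/2-\eta}$ and all $\ell_j,\nu_j\in[0,\infty]$. If a minimizer of* (2.2) *has the correct structure and $\max_j|\hat\beta_j-\beta_j|\le n^{-1/2+\delta}$, then*

$$K\ge n^{1/(4d)-\delta/2},\qquad\min(\nu_6,\nu_7)\ge n^{-1/2-\delta},\qquad\nu_2\le n^{-1/2-\theta+2\delta}.$$

The second says what the initial curvatures provide. Put $N=\max(N_6,N_7)$.

**Proposition 3.** *Under* (3.3), *fix $\eta>0$. With probability tending to one, for all $\eta$-admissible $(K,\lambda_0)$ with $K\ge n^{1/10}$,*

$$N\ge cK^{5/2}n^{-1/2},\qquad N\ge\frac{K^{2-\alpha}(K^{-d}+\lambda_0)}{\log^7n},\qquad N_2\le C+\Big(\frac12+CK^{\alpha-d}\log^7n\Big)N.$$

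### 3.2. Numerical values of the thresholds

For $\alpha=d$ and $a\le1/2$, the smoothness threshold of Theorem 1 solves $\gamma(4d-5)(d+2)=4d(2-d)$.

| $\gamma$ | 1 | 2 | 4 | $\to\infty$ |
|---|---|---|---|---|
| Threshold for $d$ | 1.473 | 1.377 | 1.318 | 1.250 |

For $\gamma=1$ and $d=1.5,\ 1.6,\ 1.7$, the critical values of $a$ are $0.690,\ 0.764,\ 0.831$. Since the classes are nested, every $a<7/8$ is attainable when the components and densities belong to $H(2)$.

## 4. Conclusion and Discussion

Within (2.3), the estimator of LLR tolerates many more covariates than their analysis indicates, but it needs substantial smoothness. The loss is due to measuring nonlinearity by an estimated second derivative. To see this, threshold $\|\tilde f_j\|$ and the distance of $\tilde f_j$ from the linear functions at $1/\log n$, and then refit by least squares. Proposition 1(i) and the expansion (A.7) show that this standard two-step method has the oracle property on every $\mathcal P(d,\alpha)$ throughout our range of $a$.

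We have not settled the boundary cases, the exact threshold for fixed $\gamma$ when $\alpha<d$, or tunings outside (2.3). The lower bounds use a common $K$ in the two stages, as LLR do. They do not cover fully iterated concave penalties.

## Appendix: Proofs

The constants $c,C>0$ may depend on the model, but not on $n$ or the tuning. Inequalities are asserted for large $n$.

### A.1. Preliminaries

We use three standard spline facts (de Boor (2001)).

**(S1)** For $u\in S_K$, $\|u''\|\le CK^2\|u\|$.

**(S2)** Let $0\le t\le2$, $\|w\|_{H(t)}\le1$ and $1\le k\le K$. There is $z\in S_K$ with $\|w-z\|_\infty\le Ck^{-t}$ and $\|z''\|\le Ck^{2-t}$, and with $\|z'\|\le C$ if $t\ge1$. It is obtained by smoothing at scale $1/k$ and then quasi-interpolating.

**(S3)** If $g''\in L^2$, its complete cubic interpolant $Qg\in S_K$ satisfies $\langle(g-Qg)'',u''\rangle=0$ for all $u\in S_K$. Also $\|(Qg)''\|\le\|g''\|$ and

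$$\|g-Qg\|+K^{-1}\|(g-Qg)'\|\le CK^{-2}\|g''\|.$$

Let $z_j$ be the approximation to $f_j$ in (S2) with $t=d$ and $k=K$, taking $z_j=f_j$ for $j>p_1$. For a sample-centered fit $g$, write $e_j=f_j-g_j$, let $r$ be its residual, and put

$$R_j(u)=P_n\{r\,u(X_j)\},\qquad Z_j(u)=\operatorname{Cov}_n\{\epsilon,u(X_j)\},$$

where $\operatorname{Cov}_n$ is the sample covariance. An accent on $R_j$ indicates the fit. Population covariances treat fitted functions as fixed.

**Lemma A.1.** *Let $J\supseteq\{1,\ldots,s\}$ be nonrandom and of bounded size. With probability tending to one, the following hold for all $K\le n^{1/2}$, $i,j\in J$ and $u,v\in S_K$.*

(i) *$|(P_n-E)\{v(X_i)u(X_j)\}|\le C\zeta\|u\|\|v\|$. For sample-centered splines, $P_n\{\sum_Jv_j(X_j)\}^2\asymp\sum_J\|v_j\|^2$. Every fit supported on $J$ satisfies*

$$R_j(u)=Z_j(u)+\sum_i\operatorname{Cov}\{e_i(X_i),u(X_j)\}+O\Big\{\zeta\Big(\sum_i\|e_i\|+K^{-d}\Big)\|u\|\Big\}.\tag{A.1}$$

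(ii) *$|Z_j(u)|\le C\{(K+\log n)/n\}^{1/2}\|u\|$, with an absolute constant if $\sigma=1$ and $X_j$ is uniform. For all absolutely continuous $g$, $|Z_j(g)|\le n^{-1/2}(\log n)\|g'\|$.*

(iii) *If $KL\le n^{1-\eta}$, then* (A.1) *and the first bound in* (ii) *hold for all $j\le p$ with $L$ in place of $\log n$.*

(iv) *If $K\ge n^{1/10}$ and $\lambda_0\ge0$, the minimizer of* (2.1) *over fits supported on $J$ has*

$$\sum_j\|e_j\|\le C_1D,\qquad D=\lambda_0+K^{-d}+(K/n)^{1/2}.$$

*The same bound holds for $\check f$ with $\lambda_0=0$.*

*Proof.* Let $B(x)$ be the vector of B-splines multiplied by $\sqrt K$. This basis is uniformly $L^2$-stable and $|B(x)|^2\le K$. Thus $B(X_i)B(X_j)^T$ has norm at most $K$, and both of its second-moment matrices have norm $O(K)$. The matrix Bernstein inequality (Tropp (2012), Theorem 1.6) bounds the deviation of its sample mean by $C(\sqrt{Kt/n}+Kt/n)$, except with probability $CKe^{-t}$. The same holds after adjoining the bounded coordinate $K^d(f_i-z_i)(X_i)$. Take $t=5\log n$ and a union bound. Since constants belong to $S_K$, this also controls sample means, and (i) follows from (a2) and (a3).

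Given the covariates, the coordinates of $Z_j$ in an orthonormal basis of $S_K$ are Gaussian with covariance at most $2\sigma^2\|\rho_j\|_\infty I/n$. Gaussian concentration gives the first bound in (ii). For the second, write $Z_j(g)=-\int Ug'$, where $U(x)=P_n\{(\epsilon-\bar\epsilon)1(X_j\le x)\}$. Kolmogorov's inequality gives $\|U\|_\infty=O_p(n^{-1/2})$. Part (iii) follows by taking $t=5L$.

For (iv), let $v_j$ be the fit minus the sample-centered $z_j$. Comparing the criterion at these two points gives $c\sum\|v_j\|^2\le CD\sum\|v_j\|$. The centering constants are $O(K^{-d})+O_p(n^{-1/2})$, and the bound follows. ∎

We also use the optimality conditions. Write $\bar u=P_nu(X_j)$. If $\tilde f_j\ne0$, then

$$\tilde R_j(u)=t_j\langle\tilde f_j,u-\bar u\rangle,\qquad t_j=\lambda_0/\|\tilde f_j\|.\tag{A.2}$$

If $\hat f_j\ne0$, then

$$\Big|\hat R_j(u)-\ell_j\frac{\langle\hat f_j,u-\bar u\rangle}{\|\hat f_j\|}\Big|\le\nu_j\|u''\|.\tag{A.3}$$

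When $\hat f_j$ is nonlinear, the expression inside the absolute value equals $\nu_j\langle\hat f_j'',u''\rangle/\|\hat f_j''\|$. In either case,

$$\hat R_j(\hat f_j)=\ell_j\|\hat f_j\|+\nu_j\|\hat f_j''\|\ge0.\tag{A.4}$$

### A.2. Proof of Proposition 1

*Support.* Let $g^\circ$ minimize

$$\Phi(g)=\tfrac12\operatorname{Var}\sum_{j\le p}(f_j-g_j)(X_j)+\lambda_0\sum_{j\le p}\|g_j\|$$

over splines with $Eg_j(X_j)=0$. Put $m^\circ=\sum(f_j-g_j^\circ)(X_j)$. Comparison with the centered $z_j$, together with the lower bound in (a3), gives

$$\operatorname{Var}m^\circ\le C\lambda_0^2+C\lambda_0(\operatorname{Var}m^\circ)^{1/2}.$$

Hence $\operatorname{Var}m^\circ\le C\lambda_0^2$.

Let $\pi_j$ be the maximum of $\operatorname{Cov}\{m^\circ,u(X_j)\}$ over unit vectors $u\in S_K$, attained at $u_j$. By the upper bound in (a3),

$$\sum\pi_j^2=\operatorname{Cov}\Big\{m^\circ,\sum\pi_ju_j(X_j)\Big\}\le C\lambda_0\Big(\sum\pi_j^2\Big)^{1/2}.$$

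So $J=\{1,\ldots,s\}\cup\{j:\pi_j>\lambda_0/2\}$ has bounded size. It contains the support of $g^\circ$, because $g_j^\circ\ne0$ implies $\pi_j\ge\lambda_0$.

Parametrize (2.1) by population-centered splines, so that its penalty is $\lambda_0\sum\|g_j-P_ng_j\|$. Let $g^\circ+v$ minimize it among fits supported on $J$, and put $V=\sum\|v_j\|$. From $g^\circ$ to $g^\circ+v$, the function $\Phi$ increases by at least $cV^2$, while the sample criterion does not increase. By Lemma A.1, the two increments differ by at most

$$C\{(K/n)^{1/2}+\zeta\lambda_0+\zeta V\}V+2\lambda_0\sum_J|P_ng_j^\circ|.$$

The last term is $O_p(\lambda_0n^{-1/2})$, so $V=o_p(\lambda_0)$.

Lemma A.1(iii) now gives $|R_j(u)|\le\{1/2+o_p(1)\}\lambda_0\|u\|$ for this restricted fit, uniformly over $j\notin J$. It is therefore a global minimizer. All minimizers have the same residual, so all vanish outside $J$, and uniqueness follows from Lemma A.1(i). Lemma A.1(iv) completes part (i).

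*Curvature.* Fix $j\le s$, so that $t_j\le C\lambda_0$. Combining (A.1) and (A.2) gives

$$\langle\rho_j(f_j-\tilde f_j)-t_j\tilde f_j,u\rangle=\langle w,u\rangle+O(\zeta\|u\|),\qquad u\in S_K.$$

Here $w$ is the sum of $-\sum_{i\ne j}\int\rho_{ij}(y,\cdot)e_i(y)\,dy$ and an $O(\lambda_0)$ multiple of $\rho_j$. Thus $\|w\|_{H(\alpha)}\le C\lambda_0$. Let $f_j^*$ be the $L^2(\rho_j)$ projection of $f_j$ on $S_K$. Then

$$\langle(\rho_j+t_j)(f_j^*-\tilde f_j),u\rangle=\langle w+t_jf_j,u\rangle+O\{(\zeta+\lambda_0K^{-d})\|u\|\}.$$

Let $z$ approximate $(w+t_jf_j)/(\rho_j+t_j)$ as in (S2), with $t=\alpha$ and $k=K$. Taking $u=f_j^*-\tilde f_j-z$ gives $\|u\|\le C(\zeta+\lambda_0K^{-\alpha})$. By (S1) and (S2),

$$\|(f_j^*-\tilde f_j)''\|\le C\bar N.\tag{A.5}$$

For a linear component $f_j^*=f_j$, which proves (ii). For $j\le p_1$, the same argument with $t_j=0$ proves (A.5) for $\check f_j$. Finally, $\tilde f_j$ converges to a nonlinear function, so $N_j\ge c$ by Poincaré's inequality. ∎

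### A.3. Attainability in Theorems 1 and 2

Use (2.5) and (2.6). In both theorems $\Lambda>0$, so for $\kappa$ close to $1/(4d)$, $\bar N$ tends to zero polynomially. Proposition 1 and $\gamma\ge1$ give

$$\ell_j\le C\lambda_1\quad(j\le s),\qquad\nu_j+\nu_j\|\check f_j''\|\le C\lambda_2\quad(j\le p_1).$$

For the other components,

$$\nu_j\ge c\lambda_2\bar N^{-\gamma}\quad(p_1<j\le s),\qquad\ell_j\ge c\lambda_1\lambda_0^{-\gamma}\quad(j>s),\tag{A.6}$$

and $\ell_j=\infty$ outside $J$.

Let $\hat f$ temporarily denote the minimizer of (2.2) subject to $g_j$ being linear for $p_1<j\le s$ and zero for $j>s$. Put $v_j=\hat f_j-\check f_j$ and $v=\sum v_j(X_j)$. Comparison with $\check f$ yields $P_nv^2\le C\lambda_1\sum\|v_j\|+C\lambda_2$. Hence $\sum\|v_j\|\le C\lambda_2^{1/2}$. In particular, $\hat f$ is consistent and has the correct structure.

*An expansion.* Take $j\in J$ with $j>p_1$, and $u\in S_K$ with $\|u\|\le1$. Let $\sum_{i\le p_1}h_i(X_i)$ be the additive projection of $u(X_j)$, with residual $\xi$. Suppose that $\|h_i\|_{H(d)}\le C$. Let $h_{i,k}$ be the approximations in (S2), and put $\xi_k=u(X_j)-\sum h_{i,k}(X_i)$.

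The normal equations for $\check f$ and (A.1) give

$$\check R_j(u)=\operatorname{Cov}_n(\epsilon,\xi_K)-\sum_{p_1<i\le s}(\check\beta_i-\beta_i)\operatorname{Cov}(X_i,\xi)+O\{(K^{-d}+\zeta)^2\}.\tag{A.7}$$

By (A.3), $P_n\{v\,h_{i,k}(X_i)\}=-\hat R_i(h_{i,k})=O(\lambda_1+\lambda_2k^{2-d})$. Also,

$$P_n(v\xi_k)=\sum_{p_1<i\le s}(\hat\beta_i-\check\beta_i)\operatorname{Cov}(X_i,\xi)+O\{\lambda_2^{1/2}(k^{-d}+\zeta)\}.$$

Choose $k=\min(K,\lambda_2^{-1/4})$. Every remainder is then $o(n^{-1/2})$, because $\lambda_2^{(2+d)/4}=o(n^{-1/2})$ and each of $\lambda_2^{1/2},K^{-d},\zeta$ is $o(n^{-1/4})$. Since $\hat R_j(u)=\check R_j(u)-P_n\{v\,u(X_j)\}$, we obtain

$$\hat R_j(u)=\operatorname{Cov}_n(\epsilon,\xi_K)-\sum_{p_1<i\le s}(\hat\beta_i-\beta_i)\operatorname{Cov}(X_i,\xi)+o(n^{-1/2}).\tag{A.8}$$

By (a4), this applies to $u(x)=x$ for each linear component. The left side is then $O(\lambda_1)$ and the covariances form $\Xi$. Moreover, $\operatorname{Cov}_n(\epsilon,\xi_K-\xi)=o_p(n^{-1/2})$. The central limit theorem gives the asserted normal limit.

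*Removing the constraints.* By convexity, the restricted fit minimizes (2.2) provided that:

- for $p_1<j\le s$ and $u\in S_K$ orthogonal to linear functions, $|\hat R_j(u)|+C\lambda_1\|u\|\le\nu_j\|u''\|$;
- for $j\in J$ with $j>s$ and all $u\in S_K$, $|\hat R_j(u)|\le\ell_j\|u\|$.

The minimizer is then unique by Lemma A.1(i). In the first condition, note that $\|u\|+\|u'\|\le C\|u''\|$.

For Theorem 2(i), we have $|\hat R_j(u)|\le C\|u\|$, and both lower bounds in (A.6) diverge when $\gamma$ is large. This suffices.

For Theorem 1, $\alpha=d$. Center $u(X_j)$ and the $h_i(X_i)$. The equations defining the projection are

$$\rho_i(x)h_i(x)=\int\rho_{ij}(x,y)u(y)\,dy-\sum_{m\le p_1,\,m\ne i}\int\rho_{im}(x,y)h_m(y)\,dy.$$

By (a3), $\sum\|h_m\|\le C\|u\|$, and then (a2) gives $\|h_i\|_{H(d)}\le C\|u\|$. Thus (A.8) applies uniformly to all $u$. Since $\|h_{i,K}'\|\le C\|u\|$, it yields

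$$|\hat R_j(u)|\le|Z_j(u)|+Cn^{-1/2}(\log n)\|u\|.$$

By Lemma A.1(ii), it is enough that $\nu_j\gg n^{-1/2}\log n$ for the linear components and $\ell_j\gg\zeta$ for the zero components. The first follows from (A.6) and $\gamma\Lambda>\theta$, once $\kappa-1/(4d)$ and $\delta$ are small. The second holds for small $\delta$ because $\lambda_0\sqrt K$ tends to zero polynomially. ∎

### A.4. Proof of Proposition 2

We first record a property of $F$. If $g\in S_K$ and $\|F-g\|\le BK^{-d}$, then (S1) and (S2) give $\|g''\|\le C_BK^{2-d}$. By (3.1), there is a constant $B'$ such that

$$\langle F-g,\psi_l\rangle\ge\tfrac12\omega_l^{-d}\qquad\text{whenever }l\ge1\text{ and }\omega_l\ge B'K.\tag{A.9}$$

Consequently $\|F-g\|\ge cK^{-d}$ for every $g\in S_K$.

Work on the event of Lemma A.1 with $J=\{1,\ldots,7\}$. We may also assume that

$$P_nY^2\le C,\qquad\max_{j\le7}|\bar X_j-\tfrac12|\le\frac{\log n}{\sqrt n},\qquad\min_{j=6,7}|Z_j(\psi_0)|\ge\frac1{\sqrt n\log n}.$$

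These events have probability tending to one and do not involve the tuning. The rest of the proof is deterministic.

Put $\Delta=n^{-1/2+\delta}$ with $\delta<\eta$. Let $e_j=f_j-\hat f_j$ and $T=\|e_1\|+\|e_2\|$. Then $K^{-d}\le CT$, and $\|e_j\|\le C\Delta$ for $j\ge3$. Comparison with the zero fit gives $\|\hat f_j\|\le C$.

*Step 1: accurate slopes force accurate curves.* The estimated slopes are negative, so (A.4) gives $\hat R_j(\phi)\le0$ for $j=3,4,5$. By (A.1) and (3.2),

$$\max\{\langle e_1,F\rangle,\langle e_2,G\rangle,\langle e_2,F\rangle\}\le C(\Delta+\zeta T).\tag{A.10}$$

For $j=1,2$, we have $Z_j(\hat f_j)=Z_j(z_j)+Z_j(\hat f_j-z_j)=O(\Delta+\zeta T)$. Apply (A.1) with $u=\hat f_j=f_j-e_j$, and use (A.4) and (A.10):

$$\operatorname{Var}e_j(X_j)+\ell_j\|\hat f_j\|\le\langle e_j,f_j\rangle+C(\Delta+\zeta T)\le C(\Delta+\zeta T).$$

Sample centering gives $|\int e_j|\le C\zeta$, and $\zeta^2\le\Delta$. Therefore

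$$T\le C\Delta^{1/2},\qquad K^{-d}\le C\Delta^{1/2},\qquad\ell_2\le C\Delta.\tag{A.11}$$

The bound on $K$ follows. The remainder in (A.1) is now $O(\zeta\Delta^{1/2}\|u\|)$, and $\zeta\Delta^{1/2}$ is smaller than $n^{-1/2}$ by a power of $n$.

*Step 2: linear components need a large penalty.* Let $j\in\{6,7\}$. By (A.1) and (A.4), $\ell_j\le C\Delta$. Take $u=Q\psi_0$, which is symmetric about $1/2$ and has $\|u''\|\le C$. Symmetry gives

$$\operatorname{Cov}\{e_j(X_j),u(X_j)\}=0,\qquad\langle\hat f_j,u-\bar u\rangle=O(n^{-1/2}\log n).$$

The only other covariance in (A.1) comes from $e_1$ when $j=6$. Since $\psi_0$ does not occur in $M$, it is

$$O(T\|u-\psi_0\|)=O(TK^{-2})=O(\Delta^{1/2+1/d}).$$

For small $\delta$ this is smaller than $n^{-1/2}$ by a power of $n$, because $d<2$. Also $Z_j(u-\psi_0)=O(K^{-1}n^{-1/2}\log n)$. Hence (A.3) gives $C\nu_j\ge|Z_j(\psi_0)|/2$, and so $\nu_j\ge n^{-1/2-\delta}$.

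*Step 3: the second component needs a small penalty.* Since $\Delta^{4/(2+d)}\le n^{-1/2-\theta+2\delta}$, we may assume $\nu_2\ge\Delta^{4/(2+d)}$. Put $\hat N=\|\hat f_2''\|>0$ and $\mu_2=\nu_2/\hat N$. For $u\in S_K$ with $\int u=0$, the equality case of (A.3), with (A.1) and (A.11), gives

$$\mu_2\langle\hat f_2'',u''\rangle=\langle e_2,u\rangle+O\{\Delta(\|u\|+\|u'\|)\}.\tag{A.12}$$

First let $u$ be $\hat f_2-QG$ minus its integral. The left side is at least $\nu_2(\hat N-\|G''\|)$, while $\langle e_2,u\rangle\le-\|u\|^2+CK^{-2}\|u\|$. Apply the interpolation inequality $\|u'\|\le C(k\|u\|+k^{-1}\|u''\|)$ with $k=\Delta^{-1/3}$, and complete the square in $\|u\|$. This gives

$$\nu_2(\hat N-\|G''\|)\le C\Delta^{2/d}+C\Delta^{4/3}(1+\hat N).$$

Both $2/d$ and $4/3$ exceed $4/(2+d)$. It follows that $\hat N\le C$, so $\nu_2\le C\mu_2$.

Next define

$$F_K=\sum_{l\ge1,\ \omega_l\le K}\omega_l^{-d}\psi_l,\qquad g=\sum_{l\ge1,\ \omega_l\le K}\frac{\omega_l^{-d}}{1+\mu_2\omega_l^4}\psi_l.$$

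We have $\|g'\|\le C$ and $\|g''\|\le CK^{2-d}$. Hence $\|F-F_K\|+\|g-Qg\|\le CK^{-d}$ and $\|(Qg)'\|\le C$. Insert $Qg$ minus its integral into (A.12). By (S3) and $TK^{-d}\le C\Delta$,

$$\mu_2\langle\hat f_2'',g''\rangle=\langle G-\hat f_2,g\rangle+O(\Delta).$$

By (3.1), $\langle\hat f_2,g\rangle+\mu_2\langle\hat f_2'',g''\rangle=\langle\hat f_2,F_K\rangle$. Thus $\langle e_2,F\rangle=\langle G,F_K-g\rangle+O(\Delta)$, and (A.10) yields

$$\sum_{l\ge1,\ \omega_l\le K}l^{-2}\omega_l^{-2-d}\frac{\mu_2\omega_l^4}{1+\mu_2\omega_l^4}\le C\Delta.$$

All terms are nonnegative. Take the largest $l$ with $\omega_l\le(\Delta\log^3n)^{-1/(2+d)}$. By (A.11), $\omega_l\le K$. Since $l^{-2}\omega_l^{-2-d}\ge c\Delta\log n$, we must have $\mu_2\omega_l^4\le1$. Therefore

$$\nu_2\le C(\Delta\log^3n)^{4/(2+d)}\le n^{-1/2-\theta+2\delta}.\qquad∎$$

### A.5. Proof of Proposition 3

Take $J=\{1,\ldots,7\}$. By Lemma A.1(iv), the initial fit restricted to $J$ has $\sum\|e_j\|\le C_1D$. The constant $C_1$ does not depend on $\tau$ while (3.2) lies between $1/2$ and $3/2$. Also, $D$ tends to zero polynomially, uniformly over the tunings considered.

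For $j>7$, independence and Lemma A.1(iii) give

$$|R_j(u)|\le\Big\{C_*\sqrt{(K+L)/n}+CD\sqrt{KL/n}\Big\}\|u\|,$$

with $C_*$ absolute. The second term is $o(\lambda_0)$, because $KL\le n^{1-\eta}$ and $K^{1/2-d}\to0$. Set $C_0=2C_*$. As in Section A.2, the restricted fit then equals $\tilde f$.

For $j\le7$ we have $t_j\le CD$. If $u\in S_K$ and $Eu(X_j)=0$, then (A.1) and (A.2) give

$$\sum_i\operatorname{Cov}\{e_i(X_i),u(X_j)\}+Z_j(u)=t_j\langle\tilde f_j,u\rangle+O(\zeta D\|u\|).\tag{A.13}$$

Note that $\zeta D=o\{(K/n)^{1/2}\}$.

*Step 1: noise in the seventh component.* A second difference of three consecutive interior B-splines has two vanishing moments and support of length $6/K$. Choose $m\ge K/20$ of these with disjoint supports in $[1/4,3/4]$. Integrating by parts twice shows that every unit vector $u$ in their span satisfies $|\langle g,u\rangle|\le CK^{-2}\|g''\|$, with $C$ absolute. For such $u$, (A.13) reads

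$$(\rho_0+t_7)\langle\tilde f_7,u\rangle=Z_7(u)+o\{(K/n)^{1/2}\}.$$

Given the covariates, $\sup_uZ_7(u)$ is the norm of an $m$-dimensional centered Gaussian vector with covariance $n^{-1}\{\rho_0I+O(\zeta)\}$. It exceeds $\frac12(\rho_0m/n)^{1/2}$ except with probability $e^{-cm}$. A union bound over $K$ gives

$$N_7\ge c_2\rho_0^{-1/2}K^{5/2}n^{-1/2},\tag{A.14}$$

with $c_2$ absolute.

*Step 2: the second component.* For $\int u=0$, (A.13) reads

$$(1+t_2)\langle\tilde f_2,u\rangle=\langle G+w,u\rangle+Z_2(u)+O(\zeta D\|u\|),$$

where $w=\tau\langle e_4,\phi\rangle G+\tau\langle e_5,\phi\rangle F$ has $H(d)$ norm $O(D)$. By (S2), there is $z\in S_K$ with

$$K^2\|G+w-z\|+\|z''\|\le C(1+K^{2-d}D).$$

Take $u$ to be $(1+t_2)\tilde f_2-z$ minus its integral, and apply (S1). This gives

$$N_2\le C(1+K^{2-d}D)+C_2K^{5/2}n^{-1/2},\tag{A.15}$$

with $C_2$ absolute. Fix $\rho_0$ so small that $c_2\rho_0^{-1/2}\ge2C_2$.

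*Step 3: errors passed to the sixth component.* We claim that

$$K^{2-\alpha}D\le CN\log^6n.\tag{A.16}$$

If $(K/n)^{1/2}$ is the largest term of $D$, this follows from (A.14). Otherwise we find an index $l$ with

$$\omega_{l'}\asymp K,\qquad\langle\chi_l,e_1\rangle\ge cD.\tag{A.17}$$

If $K^{-d}$ is the largest term, use (A.9) with $B=3C_1$, and take the smallest odd $l$ with $\omega_{l'}\ge B'K$.

If $\lambda_0$ is the largest term, apply (A.13) with $j=1$ and $u=z_1-\int z_1$. This gives

$$\langle e_1,F\rangle\ge\lambda_0\|F\|-C\tau D-o(D),$$

with $C$ independent of $\tau$. Fix $\tau$ so small that $C\tau\le\|F\|/6$. Since $\lambda_0\ge D/3$, (A.17) holds for an even $l$ with $\omega_{l'}\asymp K$.

In both cases $l\asymp\log n$, $\omega_l\asymp K/\log^2n$ and $b_l\asymp K^{-\alpha}/\log^2n$. Let $\Pi$ be the $L^2$ projection on $S_K$, and now put $w=\tau\sum_mb_m\langle\chi_m,e_1\rangle\psi_m$. Since $\|w\|_{H(\alpha)}\le CD$,

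$$\|w-\Pi w\|\le CDK^{-\alpha},\qquad\|\psi_l-\Pi\psi_l\|\le C\omega_l^2/K^2\le C/\log^4n.$$

Therefore

$$\langle w,\Pi\psi_l\rangle=\langle w,\psi_l\rangle-\langle w-\Pi w,\psi_l-\Pi\psi_l\rangle\ge cDK^{-\alpha}/\log^2n.$$

The function $\Pi\psi_l$ is orthogonal to linear functions. So (A.13) with $j=6$ and $u=\Pi\psi_l$ becomes

$$(1+t_6)\langle\tilde f_6,\psi_l\rangle=\langle w,\Pi\psi_l\rangle+O\{(K/n)^{1/2}\}.$$

By (3.1), the left side is at most $CN_6K^{-2}\log^4n$. Together with (A.14), this proves (A.16).

The three assertions follow from (A.14), (A.15) and (A.16). ∎

### A.6. Failure in Theorems 1 and 2

Use the model (3.3), and work on the events of Propositions 2 and 3 with $\delta$ small. Suppose that an admissible tuning gives the correct structure and slope errors at most $n^{-1/2+\delta}$. Proposition 2 gives

$$K\ge n^{1/(4d)-\delta/2}\ge n^{1/10},\qquad\min(\nu_6,\nu_7)\ge n^{\theta-3\delta}\nu_2,\qquad\min(\nu_6,\nu_7)>0.\tag{A.18}$$

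By Proposition 3 and (2.3), $N$ is bounded below, up to factors $n^{o(1)}$, by each of

$$K^{5/2}n^{-1/2},\qquad K^{2-\alpha-d},\qquad K^{2-\alpha}n^{-(1-a)/2}.$$

These correspond to the three terms of $\Lambda$. The first and third increase with $K$. The second increases with $K$ when its term in $\Lambda$ is negative, and that term is not the minimum when $\alpha=d$. Hence, if $\alpha=d$ or $\Lambda<0$,

$$N\ge n^{-\Lambda-2\delta}.\tag{A.19}$$

For Theorem 1, Proposition 3 gives $N_2\le(1+N)\log^8n$. With power weights, (A.18) and (A.19) imply

$$n^{\theta-3\delta}\le(N_2/N)^\gamma\le\{(1+n^{\Lambda+2\delta})\log^8n\}^\gamma.$$

Since $\theta>\max(0,\gamma\Lambda)$, this is impossible for small $\delta$.

For Theorem 2(ii) and (iii), we may assume $\alpha<d$. Otherwise, increase $d$ slightly in the construction. The model remains in the original class, and the inequality $\Lambda<0$, if it held, is preserved. Proposition 3 then gives $N_2\le C+3N/4$.

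In case (ii), $N\to\infty$ by (A.19). In case (iii), $N\ge cK^{5/2}n^{-1/2}\to\infty$. Thus $N\ge N_2$, so a linear component has at least as much initial curvature as a nonlinear one. Every nonincreasing $W$ then gives $\min(\nu_6,\nu_7)\le\nu_2$, which contradicts (A.18) when $3\delta<\theta$. ∎
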